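# A CELL-SIZE LAW FOR FEW-STEP CRYSTAL GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Few-step crystal generators work on cells of a few dozen atoms, but how their budget must grow with the cell is unknown. We study this for the exact flow that FlowMM and Semigroup Riemannian Transport Flow (SRTF) learn: geodesic flow matching from the uniform prior, for $n$ interchangeable atoms with spacing $\ell=n^{-1/3}$. For supercells of a bounded motif we prove that the flow has a *boundary layer*. Training paths have length of order one, yet the flow displaces an atom by only $O(\ell)$ in root mean square, and by $o(\ell)$ while the noise level is much larger than $\ell$. For crystals, periodic or not, whose atoms are separated and fill the cell evenly, we prove a sharp size law. With $m$ polynomial horizon heads, each of $K$ uniform steps can follow the flow from its exact starting state, to a small fixed fraction of $\ell$, if and only if $Km^2\gtrsim n^{1/3}$. On separated supercells, the two-head least-squares fit to the *exact* finite-horizon velocity fails to produce a crystal whenever its last step is much longer than $\ell$. Heads placed on a logarithmic time scale avoid the obstruction: $O(\log n)$ suffice for evenly filled cells, and a number independent of $n$ suffices for supercells. The heads in these upper bounds are functions of the state provided the flow map exists. All results concern population targets, not training dynamics.

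## 1 INTRODUCTION

The materials that are hardest to screen have large cells. Generative models lose validity as the number of atoms grows, and equivariant flows become harder to train even on a single fixed grid of sites (Kraß et al., 2026). The value of a few-step generator therefore depends on how its budget scales with the cell.

SRTF (Anonymous, 2026) generates crystals in two to five steps by learning the finite-horizon velocity

$$u(r,t)=\frac{z_t-z_r}{t-r},\tag{1}$$

where $(z_t)$ is a flow line with data at $t=0$ and noise at $t=1$. It represents $u$ as $a+(t-r)b$, with two heads that do not depend on $r$, and justifies this form by a Taylor expansion at short horizons. Its experiments have at most 52 atoms, and it leaves the best treatment of the longest jumps open.

The form that a long jump needs depends on where along the trajectory the transport takes place. For crystals this is decided by permutation symmetry. At high noise an atom could have come from any of many sites, and their pulls nearly cancel. Atoms compete for individual sites only when the noise is comparable to the distance between sites. For supercells we prove the following picture.

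> **The boundary-layer principle:** the flow from noise to an $n$-atom crystal moves each atom by about one interatomic spacing, during a final time interval of length about $n^{-1/3}$.

A low-degree polynomial in the horizon cannot resolve such a layer, whereas a few profiles placed inside it can.

**Contributions.** **(1)** We describe the exact flow without smoothness assumptions: a speed limit for evenly filled cells (Proposition 1), a mean-field approximation for all crystals (Proposition 2), and the boundary layer for supercells (Theorem 1). **(2)** We prove the size law $Km^2\asymp n^{1/3}$ for the per-step error of polynomial heads. The lower bound holds for every separated crystal and the upper bound for every evenly filled one (Theorem 2). Adapted profiles need only $O(\log n)$ heads for evenly filled cells and $O(1)$ for supercells (Theorem 3). **(3)** We show that the obstruction reaches the samples. Even from an exact state, a long last step fails for Euler's method on separated crystals, and for SRTF with ideal targets on separated supercells (Theorem 4, Corollary 1).

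## 2 RELATED WORK

**Crystal generative models.** We analyze the coordinate flow of FlowMM (Miller et al., 2024; Chen & Lipman, 2024). Klein et al. (2023) shorten training paths by matching noise atoms to data atoms. Kraß et al. (2026) observe experimentally that duplicate site occupancy becomes harder to train away as $n$ grows. They also note that an equivariant map must be very sensitive to separate nearby atoms. Our lower bounds likewise follow nearby pairs, but assume no Lipschitz bound.

**Few-step generation.** Shortcut models (Frans et al., 2025) and MeanFlow (Geng et al., 2025) give the horizon to the network as an input. Our lower bounds do not apply to that design. Guan et al. (2026) bound Euler's error on manifolds for smooth velocities, whereas the velocity of a sharp crystal can be discontinuous. Zhou et al. (2026) study step complexity for non-Gaussian sources. Xun & Price (2026) prove query lower bounds for Gaussian scores on worst-case targets.

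**Permutation mixtures and entropy.** Comparing permutation-invariant and separable estimators is a classical problem (Greenshtein & Ritov, 2009). Han & Niles-Weed (2024) and Liang & Han (2025) approach it by bounding the divergence of a permutation mixture from a product law. Proposition 2 follows that strategy for box noise, with a sampling-without-replacement estimate in the manner of Stam (1978). Proposition 1 rests on a counterpart, for a discontinuous kernel, of the entropy–cost inequality for heat semigroups (Bobkov et al., 2001).

**Positioning.** To our knowledge, none of these works determines how the crystal flow, or the number of steps and heads needed to represent it, scales with the cell. Our lower bounds cover particular classes of fields, but they hold for every separated crystal, with error measured per atom.

## 3 THE BOUNDARY LAYER OF THE CRYSTAL FLOW

**Setting.** Fix a composition and one of its species, with $n\ge2$ atoms. The results apply to each species separately. Put $\mathbb T=\mathbb R/\mathbb Z$ and $\ell=n^{-1/3}$. The fractional coordinates $X\in(\mathbb T^3)^n$ list the $n$ *sites* of a random crystal in uniformly random order. The geodesic bridge to an independent uniform prior is

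$$Z_t=X+tU\pmod 1,\qquad U\sim\mathrm{Unif}[-\tfrac12,\tfrac12]^{3n}.$$

Let $S_t$ be the rest of the noisy state, namely the lattice and the other species. The marginal velocity is $v(Z_t,S_t,t)=\mathbb E[U\mid Z_t,S_t]$.

A *flow line* is a random absolutely continuous path $(z_t,s_t)$ that has the law of $(Z_t,S_t)$ at each time and satisfies $\dot z_t=v_t:=v(z_t,s_t,t)$ for almost every $t$. We lift $z_t$ to $\mathbb R^{3n}$. Flow lines always exist (Appendix A), and our results hold for all of them. If the flow map exists, as SRTF assumes, its trajectory is a flow line.

We use the root mean square per atom, $\|\xi\|^2=\frac1n\mathbb E\sum_i|\xi_i|^2$. Thus $\|v_t\|\le\|U\|=\frac12$. Each statement says which of the following hypotheses it needs.

- **(S) Separated.** Almost surely, any two sites are at sup-distance at least $\delta\ell$, where $\delta\in(0,1]$.
- **(E) Evenly filled.** The uniform measure $\rho$ on the sites satisfies $\mathbb E\,W_2^2(\rho,\mathrm{Leb})\le L^2\ell^2$.
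- **(P) Supercell.** We have $n=\nu N^3$, and the sites are almost surely invariant under translation by $N^{-1}\mathbb Z^3$.

Under (P) the motif of $\nu$ sites may have any law, so polymorphs and random translations are allowed. Hypothesis (P) implies (E) with $L=\sqrt3\,\nu^{1/3}$. Constants $c,C>0$ may depend on the parameters $\delta,L,\nu$ of the hypotheses in force, but never on $n$. We write

$$\theta(x)=\sqrt{\log(ex)/x},\qquad x\ge1,$$

which decreases to zero.

### 3.1 A speed limit

**Proposition 1 (Speed limit).** *Let $X$ have any law $\mu$ on $\mathbb T^d$, and let $U$ be independent and uniform on $[-\frac12,\frac12]^d$. For $0<t\le1$,*

$$\mathbb E\,\big|\mathbb E[U\mid X+tU]\big|^2\le 72\,W_2^2(\mu,\mathrm{Leb})/t^2.\tag{2}$$

*In the crystal setting, (E) implies $\|v_t\|\le C\ell/(t+\ell)$.*

The constant in (2) does not depend on $d$. Symmetry enters through the right side, because uniform noise is close to *some* ordering of the sites.

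### 3.2 Atoms interact only at small noise

Given the sites, let $\bar v_t(y)$ be the average of $(y-x)/t$ over the sites $x$ with $y-x\in[-t/2,t/2)^3$ modulo one. Set it to zero if there are none. This is the velocity for generating a single atom. Let $V_t(y)=\mathbb E[\bar v_t(y)\mid Z_t,S_t]$, a function of $y$ determined by the state.

**Proposition 2 (Mean field).** *For every law of the crystal, the errors $e_{t,i}=v_{t,i}-V_t(z_{t,i})$ satisfy*

$$\|e_t\|^2\le\frac{3}{nt^3}\log\big(e(1+nt^3)\big).$$

*In particular, $t\|e_t\|\le C\ell\,\theta(t/\ell)$ for $t\ge\ell$.*

### 3.3 The flow waits until the last moment

**Theorem 1 (Boundary layer).** *Under (P),*

$$\|z_1-z_r\|\le C\ell\,\theta(r/\ell)\quad\text{for }\ell\le r\le1,\qquad\text{and}\qquad\sup_{0\le r\le1}\|z_1-z_r\|\le C\ell.$$

Integrating the speed cannot prove this. For the cubic lattice, $\int_0^1\|v_t\|\,dt$ has order $\ell\log n$ (Remark 1), because atoms oscillate as lattice planes cross the faces of their noise boxes. The proof cancels these oscillations with a nearly conserved quantity.

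Under (S) and for large $n$, every transport from the prior to the data has displacement at least $c\ell$ (Lemma 3 with $\alpha=0$). So on separated supercells, the flow of the independent coupling already matches atoms to sites at the optimal order of cost.

## 4 CONSEQUENCES FOR FEW-STEP GENERATION

We ask how many steps and heads are needed to represent the flow, and what happens to the samples when there are too few.

### 4.1 Setup

A field with $m$ heads predicts every jump out of time $t$ by

$$\hat z_r=z_t-\sum_{k=1}^m\gamma_k(r,t)\,c_k.\tag{3}$$

The profiles $\gamma_k$ are deterministic scalars, and the heads $c_k\in\mathbb R^{3n}$ do not depend on $r$. *Polynomial heads* have $\gamma_k=(t-r)^k$. Euler's method has $m=1$ and SRTF has $m=2$. The composition law supervises all horizons, so we measure

$$\mathcal E(K,m)=\max_{1\le j\le K}\ \inf_{c_1,\dots,c_m}\ \sup_{(j-1)/K\le r\le j/K}\|\hat z_r-z_r\|,$$

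with polynomial heads and $t=j/K$. Each step starts from the exact state.

The infimum runs over all square-integrable random heads, which only strengthens a lower bound. In our upper bounds the heads are linear in $(z_r-z_t)_{r\le t}$. They are therefore functions of the state at time $t$ whenever the flow map exists.

### 4.2 The size law

**Theorem 2 (Polynomial heads).** *Let $K,m\ge1$.*

**(i)** *Under (S), if $Km^2\le c\,n^{1/3}$, then $\mathcal E(K,m)\ge c\,\ell$.*

**(ii)** *Under (E), $\mathcal E(K,m)\le C\ell\sqrt{n^{1/3}/(Km^2)}$.*

Under both hypotheses, reaching a sufficiently small fixed fraction of the spacing takes $K\asymp n^{1/3}$ steps with one head or with two. SRTF's second head can change only the constant. In a single step, the necessary and sufficient degree is $m\asymp n^{1/6}$. Other profiles do much better.

**Theorem 3 (Adapted heads).** *Let $0<\varepsilon\le\frac12$. There are piecewise linear profiles, depending only on $n$ and $\varepsilon$, such that for every $t$ suitable heads in (3) give*

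$$\sup_{0\le r\le t}\|\hat z_r-z_r\|\le C\varepsilon\ell.$$

*Under (E), $m\le C\varepsilon^{-1}\log n$ heads suffice. Under (P), $m\le C\varepsilon^{-1}\log(1/\varepsilon)$ heads suffice.*

The knots are equally spaced in $\log(r+\ell)$. The horizon can therefore stay out of the backbone at every cell size, provided the profiles follow the *destination* time on the scale $\ell$.

### 4.3 Why long last steps fail

Let $\operatorname{gap}(\hat z)$ be the infimum of $\|\hat z-y\|$ over random configurations $y$ whose atoms are at sup-distance at least $\delta\ell$ from each other on the torus. Under (S), it bounds from below the distance to the data, even after translating and relabeling. Consider a last step from time $T$ of the form

$$\hat z=z_T-\alpha T v_T-T\int_0^1\kappa(x)\,u\big((1-x)T,T\big)\,dx,\qquad|\alpha|\le A,\quad\sup|\kappa|\le A.\tag{4}$$

The case $\kappa=0$ is an Euler step with any bounded rescaling of the velocity, including anti-annealing.

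**Theorem 4 (Failure from an exact state).** *Assume (S). If $\kappa\ne0$, assume (P) as well. There are $R,c>0$, depending only on $A$ and the parameters of these hypotheses, such that $\operatorname{gap}(\hat z)\ge c\ell$ whenever $R\ell\le T\le1$.*

The threshold has the right order, since $\|\hat z-z_0\|\le(A+\frac12)T$ always holds.

Now give SRTF's regression its ideal target $u$, as in Remark 4 of Anonymous (2026). With its uniform horizon law and any loss ratio $\lambda\ge0$, the heads at time $T$ are the functions of the state that minimize

$$\lambda\|a-v_T\|^2+\int_0^1\big\|a+xTb-u((1-x)T,T)\big\|^2dx.\tag{5}$$

**Corollary 1 (SRTF with ideal targets).** *Under (S) and (P), the step $\hat z=z_T-T(a+Tb)$ satisfies the conclusion of Theorem 4, uniformly in $\lambda$. If the data law is also translation invariant, the one-step sampler satisfies $\|\hat z-z_1\|=o(\ell)$ as $n\to\infty$.*

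On large supercells, that one-step sampler returns essentially its input noise. The flow-matching loss gives little warning of failures of this kind.

**Corollary 2 (Small loss with many vacancies).** *Let the data be one crystal with distinct sites in a fixed frame, with no other variables. For any time law $\pi$, the field $(\bar v_t(z_i))_{i\le n}$ has excess flow-matching loss per atom at most*

$$\frac{3\log(e(1+n))}{n}\int t^{-3}\,\pi(dt).$$

*Run Euler's method with this field on any fixed grid, and assign each atom to its nearest site. In expectation, at least a quarter of the sites are vacant.*

For the logit-normal time law used by SRTF, this excess loss is $O(\log n/n)$.

## 5 CONCLUSION

For separated, evenly filled crystals, polynomial horizon heads on a uniform grid obey the law $Km^2\asymp n^{1/3}$. Profiles adapted to the interatomic spacing need only logarithmically many heads, and a bounded number on supercells, where the flow has a boundary layer. These asymptotic results are compatible with SRTF's experiments, in which $n^{1/3}<4$.

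Three questions remain open. We do not analyze the accumulation of errors over several steps. Corollary 1 concerns ideal targets, and does not cover the fixed point of the bootstrap, which evaluates the model away from the flow. Finally, Theorem 1 is proved only for supercells.

## APPENDIX ROADMAP

Appendix A gives the conventions and the quoted results. Appendix B proves the statements in the order in which they appear.

## A NOTATION AND QUOTED RESULTS

**Conditioning.** Let $\Xi$ consist of the unordered sites together with the data and noise of all other variables. Then $S_t$ is a function of $\Xi$. Given $\Xi$, the ordering $X$ and the noise $U$ are independent and uniform. For a symmetric function of $Z_t$, we may therefore index atoms by their sites, which makes them independent given $\Xi$. A function of the state at one time has the same law on a flow line as on the bridge.

We write $H(Y)\ge0$ for the relative entropy of the law of $Y$ with respect to the uniform measure on a torus, and $I$ for mutual information.

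**Mean subtraction.** We work with the unprojected velocity. For translation-invariant data, SRTF's mean subtraction changes a flow line by a common translation of size $O(n^{-1/2})=O(\ell^{3/2})$.

**Quoted results.** Besides elementary information inequalities, we use the following.

1. *Superposition* (Ambrosio et al., 2008, Theorem 8.2.1). A weakly continuous curve of probability measures that solves a continuity equation, with velocity square-integrable in space and time, is the family of marginals of a random absolutely continuous integral curve. Applied to the bridge, with the torus embedded in Euclidean space, this gives flow lines.
2. *Random matching* (Ajtai et al., 1984; see Goldman & Trevisan, 2021). The empirical measure $\rho_Y$ of $n$ independent uniform points in $[0,1]^3$ satisfies $\mathbb E\,W_2^2(\rho_Y,\mathrm{Leb})\le Cn^{-2/3}$.
3. *Hardy–Littlewood.* Each one-sided maximal operator on $\mathbb T$ has $L^2$ norm at most $2$.
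4. *Markov and Jackson* (DeVore & Lorentz, 1993). A polynomial $f$ of degree at most $k$ satisfies $\sup|f'|\le(2k^2/T)\sup|f|$ on $[0,T]$. Testing against unit vectors extends this to Hilbert-valued polynomials. For each $m\ge1$ there is an even trigonometric polynomial $J_m\ge0$ of degree at most $m$ with $\int_{-\pi}^{\pi}J_m=1$ and $\int_{-\pi}^{\pi}|\phi|J_m(\phi)\,d\phi\le C/m$.

## B THEORY: PROOFS AND DERIVATIONS

### B.1 The speed limit

**Lemma 1 (Entropy and cost on the circle).** *Let $X,Y$ be jointly distributed points of $\mathbb T$. Let $\tilde U$ be independent of them, with density $1+2u$ or $1-2u$ on $[-\frac12,\frac12]$. For $0<t\le1$,*

$$H(X+t\tilde U)\le H(Y)+144\,t^{-2}\,\mathbb E\operatorname{dist}(X,Y)^2.$$

*Proof. Step 1 (Fourier bound).* Put $\chi(x)=|\mathbb Ee^{2ix\tilde U}|^2$. We claim that

$$(1+2x^2/9)\,\chi(x)\le1.\tag{6}$$

The difference of two independent copies of $\tilde U$ has second moment $1/9$ and fourth moment $1/30$. Hence $\chi(x)\le1-2x^2/9+x^4/45$. The left side of (6) is then at most $1-(11x^4-2x^6)/405$, which settles $x^2\le11/2$.

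Direct integration gives $x^2\chi(x)=|e^{ix}-x^{-1}\sin x|^2$. For $x^2\ge11/2$, the left side of (6) is therefore at most $(x^{-2}+2/9)(1+1/|x|)^2<1$.

*Step 2 (a subprobability density).* Let $q$ be the density of $X+t\tilde U$, which is bounded, and put $\varphi(x)=\mathbb E\sqrt{q(x+t\tilde U)}$. Parseval's identity and (6) give

$$\int\varphi^2+\frac{t^2}{18}\int(\varphi')^2\le\int q=1.$$

Let $M$ be the larger of the two one-sided maximal functions of $|\varphi'|$. Then $\int M^2\le8\int(\varphi')^2$, so $g=\varphi^2+t^2M^2/144$ satisfies $\int g\le1$.

*Step 3 (comparison).* We may assume $H(Y)<\infty$. With $D=\operatorname{dist}(X,Y)$, Cauchy–Schwarz gives

$$\varphi(X)^2\le\big(\varphi(Y)+DM(Y)\big)^2\le g(Y)\,(1+144D^2/t^2).$$

By Jensen's inequality, $H(X+t\tilde U)=\mathbb E\log q(X+t\tilde U)\le\mathbb E\log\varphi(X)^2$. By Gibbs' inequality, $\mathbb E\log g(Y)\le H(Y)$. Finish with $\log(1+x)\le x$. □

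*Proof of Proposition 1.* Couple $X$ optimally to a uniform $Y\in\mathbb T^d$, independently of $U$, and put $Z=X+tU$. Draw signs $B_j$, independently given $(X,Y,U)$, with probability $\frac12+U_j$ of being $+1$.

The signs are independent and fair, and $\mathbb P(B_j=1\mid Z)=\frac12+\mathbb E[U_j\mid Z]$. Pinsker's inequality and independence give

$$2\,\mathbb E\big|\mathbb E[U\mid Z]\big|^2\le\sum_jI(B_j;Z)\le I(B;Z)\le\max_bH(Z\mid B=b).$$

Condition on $B=b$. The $U_j$ are now independent with densities $1+2b_ju$, and they remain independent of $(X,Y)$. Put $Y^{(j)}=(Z_1,\dots,Z_j,Y_{j+1},\dots,Y_d)$. Apply Lemma 1 conditionally on $(Z_{<j},Y_{>j})$. The chain rule gives

$$H(Y^{(j)})\le H(Y^{(j-1)})+144\,t^{-2}\,\mathbb E\operatorname{dist}(X_j,Y_j)^2.$$

Since $H(Y^{(0)})=0$, summing over $j$ proves (2).

For crystals, condition on $\Xi$. Assign the sites optimally to $n$ independent uniform points $Y_i$, breaking ties uniformly. By exchangeability the resulting ordering is uniform, so this couples the conditional law of $X$ to Lebesgue measure. Its cost per atom is

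$$W_2^2(\rho,\rho_Y)\le2W_2^2(\rho,\mathrm{Leb})+2W_2^2(\rho_Y,\mathrm{Leb}).$$

Thus (2), (E) and the random matching bound give $\|\mathbb E[U\mid Z_t,\Xi]\|\le C\ell/t$. Conditioning on the state cannot increase this norm. Combine with $\|v_t\|\le\frac12$. □

### B.2 The mean-field approximation

*Proof of Proposition 2.* Write $Z=Z_t$. We have $\bar v_t(Z_i)=\mathbb E[U_i\mid Z_i,\Xi]$. Also, $e_{t,i}$ is the conditional expectation of $\mathbb E[U_i\mid Z,\Xi]-\bar v_t(Z_i)$ given the state. By Jensen's inequality it suffices to treat fixed $\Xi$.

*Step 1 (reduction to total correlation).* Fix a spatial coordinate $k\in\{1,2,3\}$. Draw signs $B_i$ with conditional probability $\frac12+U_{ik}$ of being $+1$, and put $O_i=(Z_i,B_i)$. Let $\mathrm{TC}$ be the relative entropy of $(O_i)_{i\le n}$ with respect to the product of its marginals.

The signs are independent. Comparing the law of $(Z,B)$ with the product of the laws of all the $Z_i$ and $B_i$ gives

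$$\sum_iI(B_i;Z)\le I(B;Z)\le\mathrm{TC}+\sum_iI(B_i;Z_i).$$

By Pinsker's inequality,

$$2\sum_i\mathbb E\big(\mathbb E[U_{ik}\mid Z]-\mathbb E[U_{ik}\mid Z_i]\big)^2\le\sum_i\big(I(B_i;Z)-I(B_i;Z_i)\big)\le\mathrm{TC}.\tag{7}$$

*Step 2 (sampling without replacement).* Let $q_x\le t^{-3}$ be the density of $O_i$ on $\mathbb T^3\times\{\pm1\}$ given $X_i=x$, and let $\bar q$ be its average over the sites. Let $\mathcal R$ be the set of the $j=n-i+1$ sites not used by the first $i-1$ atoms, with repeated sites treated as distinct.

Given $\mathcal R$, the variable $O_i$ is independent of $O_{<i}$ and has density $q_{\mathcal R}=j^{-1}\sum_{x\in\mathcal R}q_x$. The variance of a sample mean is no larger without replacement than with it, so pointwise

$$\mathbb E\,q_{\mathcal R}^2\le\bar q^2+t^{-3}\bar q/j.$$

With $\Lambda=2t^{-3}$, Jensen's inequality gives

$$I(O_i;O_{<i})\le I(O_i;\mathcal R)\le\log\int_{\bar q>0}\frac{\mathbb E\,q_{\mathcal R}^2}{\bar q}\le\log(1+\Lambda/j).$$

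Therefore

$$\mathrm{TC}=\sum_iI(O_i;O_{<i})\le\int_0^n\log(1+\Lambda/x)\,dx\le\Lambda\log\big(e(1+n/\Lambda)\big).$$

Insert this in (7), sum over $k$, and divide by $n$. □

### B.3 The boundary layer

*Proof of Theorem 1.* Let $p=1/N=\nu^{1/3}\ell$ be the period. Since $\|v_t\|\le\frac12$, the case $N\le2$ and the times below $p$ affect only the constant. It suffices to prove $\|z_1-z_r\|\le Cp\,\theta(r/p)$ for $N\ge3$ and $r\ge p$.

Fix a spatial coordinate $k$, and write $\zeta_i$ for that coordinate of $z_{t,i}$. Throughout, $p\le t\le1$.

*Step 1 (the field is nearly one-dimensional).* Let $\mathsf n_t(\zeta)$ count the points $x\in p\mathbb Z$ in $(\zeta-t/2,\zeta+t/2]$, and let $g_t(\zeta)$ be the mean of $(\zeta-x)/t$ over them. Then $\mathsf n_t$ equals $\lfloor t/p\rfloor$ or $\lfloor t/p\rfloor+1$.

The mean of these points is the midpoint of the two extreme ones. Hence $g_t$ is $p$-periodic with $|g_t|\le p/(2t)$. It has slope $1/t$ between downward jumps, so its variation per period is $2p/t$.

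If the motif is $x^1,\dots,x^\nu$, then

$$\bar v_{t,k}(y)=\sum_{a=1}^\nu w_a(y)\,g_t(y_k-x^a_k),\qquad w_a(y)\propto\prod_{k'=1}^3\mathsf n_t(y_{k'}-x^a_{k'}),\qquad\sum_aw_a=1.$$

Any two weights have ratio at most $1+Cp/t$. Replacing them by $1/\nu$ thus changes the sum by at most $C(p/t)^2$. Average over the posterior of the motif and apply Proposition 2. For almost every $t$ we obtain

$$\dot\zeta_i=F_t(\zeta_i)+\epsilon_i,\qquad\|\epsilon\|\le C\,\frac pt\,\theta(t/p).\tag{8}$$

Here $F_t$ depends on the state. It is always $p$-periodic, bounded by $p/(2t)$, and of variation at most $2p/t$ per period.

*Step 2 (a nearly conserved quantity).* A one-dimensional flow preserves ranks, so we track a smoothed rank modulo $p$. Let $\eta$ consist of tents of height $N$ and half-width $p^2$, centered at the points of $p\mathbb Z$. It has mean one. The function $G(\zeta)=\int_0^\zeta(\eta-1)$ is $C^1$, odd and $p$-periodic, with $|G|\le p/2$.

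Put $\xi_i=\frac1n\sum_jG(\zeta_i-\zeta_j)$ and $\eta_{ij}=\eta(\zeta_i-\zeta_j)$. The chain rule gives

$$\frac{d}{dt}(\zeta_i+\xi_i)=\frac1n\sum_j\eta_{ij}(\dot\zeta_i-\dot\zeta_j)+\frac1n\sum_j\dot\zeta_j.\tag{9}$$

*Step 3 (the correction is small).* Work on the bridge, condition on $\Xi$, and index atoms by sites. Given $\zeta_i$, the terms $G(\zeta_i-\zeta_j)$ with $j\ne i$ are independent and bounded by $p/2$. Each has mean at most $p^2/(2t)$ in absolute value, because $G$ integrates to zero over a period. Hence

$$\|\xi\|\le\frac{p^2}{2t}+\frac{p}{2\sqrt n}\le\frac{p^2}t\le p\,\theta(t/p).\tag{10}$$

*Step 4 (the drift is small).* The last term of (9) is a conditional expectation of $\frac1n\sum_jU_{jk}$. Its norm is at most $n^{-1/2}\le p^{3/2}$.

For the first term, divide $\mathbb R/p\mathbb Z$ into $N$ bins of length $p^2$. Given $\Xi$, the atoms fall independently, each into a given bin with probability at most $\lceil t/p\rceil p^2/t\le2/N$. By Chernoff's bound, every bin holds at most $12n/N$ atoms outside an event of probability $N2^{-12N^2}$. The first term of (9) is always at most $N$ in absolute value, so this event contributes at most $Cp^{3/2}$ to its norm.

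Off that event, the symmetric nonnegative matrix $(\eta_{ij}/n)$ has row sums at most $36$, and hence operator norm at most $36$. The errors $\epsilon$ in (8) therefore contribute at most $72\|\epsilon\|$.

Let $o_b$ be the oscillation of $F_t$ on bin $b$ together with its two neighbors. Then $o_b\le p/t$ and $\sum_bo_b\le6p/t$. For an atom in bin $b$, the contribution of $F_t$ is at most $36\,o_b$. Its mean square over atoms is at most

$$36^2\cdot\frac{12}N\sum_bo_b^2\le Cp\,(p/t)^2\le C(p/t)^3.$$

Altogether, the right side of (9) has norm at most $C(p/t)\,\theta(t/p)$.

*Step 5 (integration).* For $y\ge1$ we have $\int_y^\infty\theta(x)\,dx/x\le C\theta(y)$. Integrate (9) from $r$ to $1$ using Minkowski's inequality, and apply (10) at both ends. Summing over the three coordinates finishes the proof. □

*Remark 1 (The cancellation is needed).* Take the fixed sites $(p\mathbb Z/\mathbb Z)^3$, so that $p=\ell$. Then $\mathbb E[U_{ik}\mid Z_{t,ik}]=g_t(Z_{t,ik})$, and $t|g_t(\zeta)|\ge\operatorname{dist}(\zeta,\frac p2\mathbb Z)$. For $t\ge p$, the density of $Z_{t,ik}$ is at least $\frac12$. Jensen's inequality gives $\|v_t\|\ge c\ell/t$, which matches Proposition 1.

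### B.4 Close pairs stay close under extrapolation

Assume (S) in this subsection. Distances between atoms are sup-distances on the torus. Given $\Xi$, the noisy atoms have intensity

$$\rho_t(y)=t^{-3}\,\#\{\text{sites }x:\ y-x\in[-t/2,t/2)^3\}.$$

By packing, $\rho_t\le8\delta^{-3}n$ for $t\ge\ell$.

**Lemma 2 (Close pairs).** *Let $0<\varepsilon\le\delta/4$ and $2\ell\le t\le1$.*

**(i)** *The configuration $z_t$ determines a family $\mathcal P$ of disjoint pairs of atoms, each at distance at most $\varepsilon\ell$, with $\mathbb E|\mathcal P|\ge n\varepsilon^3/21$.*

**(ii)** *Every random family $\mathcal P'$ of disjoint pairs that are at distance at most $2\varepsilon\ell$ at time $t$ satisfies*

$$\mathbb E\sum_{\{i,j\}\in\mathcal P'}t\,|v_{t,i}-v_{t,j}|_\infty\le Cn\ell\,\big(\varepsilon^4+\theta(t/\ell)\big).$$

*Proof.* (i) Divide $\mathbb T^3$ into $M^3$ equal cubes, where $M=\lceil1/(\varepsilon\ell)\rceil\le2/(\varepsilon\ell)$. Take one pair from each cube that holds exactly two atoms.

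Condition on $\Xi$. The atom from site $x$ lands in cube $Q$ with probability $\pi_{xQ}\le(Mt)^{-3}$. The sums $\lambda_Q=\sum_x\pi_{xQ}$ satisfy $\lambda_Q\le8\delta^{-3}\varepsilon^3\le\frac18$ and $\sum_Q\lambda_Q=n$. By independence and Cauchy–Schwarz,

$$\mathbb E[|\mathcal P|\mid\Xi]\ge\frac7{16}\sum_Q\Big(\lambda_Q^2-\sum_x\pi_{xQ}^2\Big)\ge\frac7{16}\cdot\frac{n^2-nt^{-3}}{M^3}\ge\frac{49}{1024}\,n\varepsilon^3.$$

(ii) Write $v_{t,i}=V_t(z_{t,i})+e_{t,i}$. Because the pairs are disjoint, the errors contribute at most $nt\|e_t\|\le Cn\ell\,\theta(t/\ell)$.

Bound the remaining sum by the sum over *all* pairs at distance at most $2\varepsilon\ell$. This is a function of the state, so Jensen's inequality lets us replace $V_t$ by $\bar v_t$ on the bridge. Given $\Xi$, the pair intensity is at most $\rho_t(y)\rho_t(y')$. It remains to bound

$$t\int_{|h|_\infty\le2\varepsilon\ell}\int_{\mathbb T^3}\rho_t(y+h)\,\rho_t(y)\,|\bar v_t(y+h)-\bar v_t(y)|_\infty\,dy\,dh.\tag{11}$$

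With $j_t=\rho_t\bar v_t$, we have

$$\rho_t(y)\,|\bar v_t(y+h)-\bar v_t(y)|_\infty\le|j_t(y+h)-j_t(y)|_\infty+\tfrac12|\rho_t(y+h)-\rho_t(y)|.$$

Both $j_t$ and $\rho_t$ are sums of $n$ translates of a kernel whose gradient has total mass at most $C/t$. The right side therefore integrates in $y$ to at most $Cn|h|_\infty/t$. Using $\rho_t(y+h)\le Cn$, we bound (11) by $Cn^2(\varepsilon\ell)^4=Cn\ell\varepsilon^4$. □

**Lemma 3 (Extrapolation misses the crystal).** *For each $A\ge1$ there are $\varepsilon,R,c_0>0$, depending only on $\delta$ and $A$, with the following property. Let $R\ell\le t\le1$ and $|\alpha|\le A$, and let $\omega$ be a probability measure on $[t,t+\varepsilon\ell]\cap[0,1]$. Then*

$$\operatorname{gap}\Big(z_t-\alpha t\int v_r\,\omega(dr)\Big)\ge c_0\ell.$$

*Proof.* Call this configuration $\hat z$, and take $\mathcal P$ from Lemma 2(i). Each coordinate has speed at most $\frac12$, so these pairs stay within $2\varepsilon\ell$ on the support of $\omega$.

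For any separated configuration $y$ and any $\{i,j\}\in\mathcal P$,

$$|\hat z_i-y_i|+|\hat z_j-y_j|\ge\delta\ell-\varepsilon\ell-A\int r\,|v_{r,i}-v_{r,j}|_\infty\,\omega(dr).$$

Sum over $\mathcal P$, take expectations, and divide by $n$. A root mean square dominates a mean, so Lemma 2 gives

$$\|\hat z-y\|\ge\ell\Big[\frac{\delta\varepsilon^3}{28}-AC\big(\varepsilon^4+\theta(R)\big)\Big].$$

Choose $\varepsilon\le\delta/4$ small, and then $R\ge2$ large. □

### B.5 The size law

*Proof of Theorem 2(i). Step 1 (the flow bends at scale $\ell$).* Take the constants of Lemma 3 for $A=1$. Put $r_0=R\ell$, $r_1=(R+\varepsilon)\ell$, $T=1/K$ and $\sigma=T/m^2$. The hypothesis says $\sigma\ge\ell/c$, so for small $c$ we have $\ell\le r_1\le\sigma/4$. Define

$$\Delta f=f(0)-f(r_0)+\frac{r_0}{r_1-r_0}\big(f(r_1)-f(r_0)\big).$$

The configuration $z_0$ is separated. Lemma 3, with $\alpha=1$ and $\omega$ uniform on $[r_0,r_1]$, therefore gives $\|\Delta z\|\ge c_0\ell$. With suprema over $[0,r_1]$, we also have

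$$\|\Delta f\|\le(2+2R/\varepsilon)\sup\|f\|,\qquad\|\Delta f\|\le r_1^2\sup\|f''\|.$$

Suppose that a polynomial $P$ of degree at most $m$, with random coefficients, satisfies $\sup_{[0,T]}\|P(r)-z_r\|\le c_1\ell$. If $c_1\le1$ is small enough in terms of $\delta$, then $\|\Delta P\|\ge c_0\ell/2$.

*Step 2 (the polynomial cannot bend that fast).* Put $Q=P-z_0$, so that $\|Q(r)\|\le\ell+r/2$. Define the Fejér weight

$$q(r)=\frac{\sin^2(m\phi)}{m^2\sin^2\phi},\qquad r=T\sin^2\phi.$$

It is a polynomial of degree $m-1$ in $r$, with $q(0)=1$ and $0\le q\le\min(1,\sigma/r)$ on $[0,T]$. Hence $qQ$ has degree less than $2m$ and norm at most $2\sigma$ on $[0,T]$. Markov's inequality gives

$$\|(qQ)'\|\le16,\qquad\|(qQ)''\|\le128/\sigma,\qquad|q'|\le2/\sigma,\qquad|q''|\le4/\sigma^2.$$

In particular $q\ge\frac12$ on $[0,\sigma/4]$. On that interval, the quotient rule for $Q=(qQ)/q$ yields $\|P''\|\le C/\sigma$.

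The two steps give $c_0\ell/2\le Cr_1^2/\sigma$, that is, $\sigma\le C\ell$. This contradicts $\sigma\ge\ell/c$ for small $c$. Taking also $c\le c_1$ proves the claim. □

*Proof of Theorem 2(ii).* Consider a step $[t-T,t]$ with $T=1/K$. Put $h(\phi)=T\sin^2(\phi/2)$ and $f(\phi)=z_{t-T+h(\phi)}$. We have $|h'|\le\sqrt{Th}$, and Proposition 1 gives $\|v_{t-T+h}\|\le C\sqrt{\ell/h}$. So $f$ is even, $2\pi$-periodic and $C\sqrt{T\ell}$-Lipschitz in the norm $\|\cdot\|$.

The convolution $f*J_m$ is within $C\sqrt{T\ell}/m$ of $f$. It is an even trigonometric polynomial of degree at most $m$, hence a polynomial of degree at most $m$ in $r=t-T+h$. Shift it to equal $z_t$ at $r=t$. This at most doubles the error and puts it in the form (3). Finally, $\sqrt{T\ell}/m=\ell\sqrt{n^{1/3}/(Km^2)}$. □

*Proof of Theorem 3.* Put

$$r_k=\min\{t,\ \ell((1+\varepsilon)^k-1)\},\qquad c_k=z_{r_k}-z_{r_{k-1}}.$$

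Let $\gamma_k$ equal one below $r_{k-1}$, zero above $r_k$, and be linear between them. If $r_{k-1}=r_k$, set $\gamma_k=0$.

Proposition 1 gives $\int_{r_{k-1}}^{r_k}\|v_r\|\,dr\le C\varepsilon\ell$. For $r\in[r_{k-1},r_k]$ with $k\le m$,

$$\hat z_r-z_r=(z_t-z_{r_m})+(z_{r_k}-z_r)-\gamma_kc_k.$$

For $r\ge r_m$ we have $\hat z_r=z_t$. The error is therefore at most

$$C\varepsilon\ell+\sup_{r_m\le r\le t}\|z_t-z_r\|.$$

Under (E), take the least $m$ with $(1+\varepsilon)^m\ge1+1/\ell$, so that $r_m=t$. Under (P), take the least $m$ with $(1+\varepsilon)^m\ge1+\varepsilon^{-3}$. Then either $r_m=t$, or Theorem 1 bounds the supremum by $C\ell\,\theta(\varepsilon^{-3})\le C\varepsilon\ell$. □

### B.6 The last step and the training loss

*Proof of Theorem 4.* For $\kappa=0$, apply Lemma 3 with $\omega$ the point mass at $T$. The function $\operatorname{gap}$ is $1$-Lipschitz for $\|\cdot\|$, so it remains to bound the integral in (4) under (P). Put

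$$D(x)=T\,\|u((1-x)T,T)\|=\frac{\|z_T-z_{(1-x)T}\|}{x}.$$

We have $D(x)\le C\ell$, by Proposition 1 for $x\le\frac12$ and by Theorem 1 for $x\ge\frac12$.

Let $y=T/\ell\ge32$ and $\beta=y^{-1/5}$. On $[\beta,1-\beta]$, Theorem 1 gives $D(x)\le C\ell\,\theta(\beta y)/\beta$. Thus

$$\int_0^1D(x)\,dx\le C\ell\,y^{-1/5}\sqrt{\log(ey)}.\tag{12}$$

For $y\ge R$ with $R$ large, $A$ times this bound is at most $c_0\ell/2$. □

*Proof of Corollary 1.* Let $\tilde u(x)$ be the conditional expectation of $u((1-x)T,T)$ given the state at time $T$. It equals $u$ if the flow map exists. The normal equations of (5) are

$$(1+\lambda)a+\tfrac12Tb=\lambda v_T+\int_0^1\tilde u\,dx,\qquad\tfrac12a+\tfrac13Tb=\int_0^1x\,\tilde u\,dx.$$

They give

$$a+Tb=-\frac{2\lambda}{1+4\lambda}\,v_T+\int_0^1\frac{(6+12\lambda)x-2}{1+4\lambda}\,\tilde u(x)\,dx.$$

This is (4) with $A=4$ and $\tilde u$ in place of $u$. Since $\|\tilde u\|\le\|u\|$, the bound (12) and the proof of Theorem 4 apply.

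At $T=1$ the state is the prior draw, which is independent of the data. Translation invariance makes each $X_i$ uniform. So $U_i$ is uniform given the state, and $v_1=0$. Now (12) with $y=n^{1/3}$ gives $\|\hat z-z_1\|=o(\ell)$. □

*Proof of Corollary 2.* Here $V_t=\bar v_t$. The excess squared loss over the conditional expectation is $\int\|e_t\|^2\,\pi(dt)$, which Proposition 2 bounds as claimed.

Euler's method moves each atom by the same function of its own starting point. The output atoms are therefore independent and identically distributed. Let $q_x$ be the probability that an atom is assigned to site $x$, with ties broken by a fixed rule. By convexity, the expected vacant fraction is

$$\frac1n\sum_x(1-q_x)^n\ge\Big(1-\frac1n\Big)^n\ge\frac14.\qquad\square$$
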